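\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\all}[1]{\langle #1\rangle}
\newcommand{\st}{\triangleright}
\newcommand{\TOP}{\textup{\texttt{TOP}}}
\newcommand{\BOT}{\textup{\texttt{BOTTOM}}}

\title{Monotonicity and Dictatorship in Transitive Proxy Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Harding's model of transitive proxy voting (`liquid democracy'), voters submit partial preferences and a proxy mechanism determines to whom they may delegate. Harding showed that, with three alternatives, at least fourteen voters and two assumptions on the mechanism, no scoring rule is monotonic under both the addition and the deletion of pairwise comparisons.

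This paper strengthens that result in three ways, for any number $m\geq3$ of alternatives and with no assumptions on the mechanism. First, when there are at least four voters and the members of a delegation cycle cast their default votes, as in Harding's model, a unanimous social choice function can satisfy both properties if and only if it is dictatorial. The bound of four is optimal for every $m$. Second, in the same model and with at least $8m-10$ voters, plurality is the only scoring rule compatible with addition monotonicity, and veto is the only one compatible with deletion monotonicity. Third, with at least $m!+4m-4$ voters, no scoring rule has both properties even on profiles without delegation cycles.
\end{abstract}

\section{Introduction}

Liquid democracy allows a voter who has only partly made up her mind to hand her vote to someone else, who may hand it on in turn. If her choice of proxy depends on her opinions, then a small change of opinion can send her vote to a very different destination. She might come to favour the winner over some rival and, by saying so, cause the winner to lose.

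\citet{Harding} made this worry precise. In her model, a social choice function $f$ is paired with a \emph{proxy mechanism} $g$, which reads the voters' partial preferences and gives each voter a set of permitted proxies. She considers two requirements on the pair. Proxy vote addition monotonicity (PVAM) protects the winner when a voter adds a comparison in its favour. Proxy vote deletion monotonicity (PVDM) protects the winner when a voter withdraws a comparison against it. Her impossibility theorem states that these cannot both hold if there are $m=3$ alternatives and $n\geq14$ voters, $f$ is a scoring rule, and $g$ satisfies two further axioms.

That theorem leaves room to hope that a different mechanism, or a rule of a different kind, would remove the problem. This paper examines that hope. Throughout, $m\geq3$ is arbitrary and no axioms are imposed on $g$.

\paragraph{Arbitrary Unanimous Rules.} Suppose that the members of a delegation cycle cast their default votes, as Harding proposes. For $n\geq4$, a unanimous $f$ can be paired with some $g$ so as to satisfy PVAM and PVDM exactly when $f$ is dictatorial (Theorem~\ref{thm:main}). The statement fails for $n=2$ and $n=3$. It also fails if unanimity is weakened to surjectivity, or if profiles with cycles are disregarded.

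\paragraph{Scoring Rules.} With the same treatment of cycles, every scoring rule violates one of the two properties once $n\geq m$ (Theorem~\ref{thm:scoring}). For three alternatives this lowers the bound from fourteen voters to three, which is optimal. For $n\geq8m-10$, each property by itself excludes all scoring rules but one: PVAM leaves plurality and PVDM leaves veto (Theorem~\ref{thm:single}).

\paragraph{Profiles without Cycles.} For $n\geq m!+4m-4$, every scoring rule violates one of the properties on profiles with no delegation cycles (Theorem~\ref{thm:acyclic}). At $m=3$ this bound is fourteen. So both of Harding's axioms on $g$ can be deleted from her theorem, however cycles are treated.

\medskip
\noindent Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets out the model. Section~\ref{sec:mech} shows that, for unanimous rules, PVAM determines the behaviour of the mechanism on a small family of profiles. Section~\ref{sec:main} derives the dictatorship result from this and shows that its assumptions are needed. Section~\ref{sec:scoring} treats scoring rules.

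\section{Related Work}\label{sec:related}

\subsection{Monotonicity in Proxy Votes}

The model and the two monotonicity properties are due to \citet{Harding}; see also \citet{Thesis}. Her Theorem~3, described above, is the closest earlier result I know of. It assumes two things about $g$. \emph{Independence of irrelevant proxies} (IIP) requires that whether $j$ is permitted for $i$ depend on the preferences of $i$ and $j$ alone. \emph{Preference monotonicity} (PM) requires that, if $j\neq i$ is permitted for $i$, then so is every $k\neq i$ who shares all the comparisons of $i$ that $j$ shares and reverses only ones that $j$ reverses.

Harding uses these axioms to keep control of a voter's permitted proxies while she varies the other ballots. I obtain this control in a different way, from voters who submit no comparisons at all. The mechanism can neither restrict their delegations nor see which ballots they will end up casting. The idea of finishing an argument about scoring rules with a near tie, which I use in Section~\ref{sec:scoring}, comes from her proof.

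Participation properties of delegation rules are studied by \citet{Kotsialou} and \citet{Ranked}. In their models, the choice of proxy is not governed by partial preferences over the alternatives.

\subsection{Delegation Cycles}

\citet{Christoff} use default votes to resolve cycles in binary voting, assigning to a cycle the majority opinion among its members' defaults. Harding adapts this by having each member cast her own default, and relies on that convention in her result on single-peaked preferences. I adopt her convention. For a game-theoretic argument that cycles need not be regarded as accidents, see \citet{Cycles}.

\subsection{Monotonicity in Classical Votes}

By the theorem of \citet{MS}, a surjective rule on three or more alternatives is dictatorial if the winner survives every change of ballots in which no alternative overtakes it on any ballot. Theorem~\ref{thm:main} is a proxy vote counterpart, but it is not derived from that theorem, and its version for surjective rules is false. The last part of the proof shrinks a decisive coalition, in the manner of \citet{Arrow}. Lemma~\ref{lem:moves}(a) resembles the `mono-sub-top' property of \citet{Woodall}. Finally, \citet{EF} characterise versions of plurality and veto which take partial orders directly as input, without delegation.

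\section{The Model}\label{sec:model}

\subsection{Notation}

There is a set $N$ of $n\geq2$ voters and a set $A$ of $m\geq3$ alternatives. A \emph{partial order} is an irreflexive, transitive relation on $A$, viewed as a set of edges $x\succ y$. The set of partial orders is $\mathcal P(A)$. The set of linear orders, or \emph{ballots}, is $\mathcal L(A)$. A partial order $P$ has \emph{top} $x$, written $\tp(P)=x$, if it contains $x\succ z$ for every $z\neq x$. Bottoms are defined dually. For $X\subseteq A\setminus\{x\}$, I write $x\st X$ for the partial order $\{x\succ z\mid z\in X\}$.

Given a profile $\bL\in\mathcal L(A)^n$, the profile $\bL[K\leftarrow E]$ results from giving every voter in $K\subseteq N$ the ballot $E$. I omit the braces when $K$ is a singleton. The profile in which everybody casts $E$ is $\all E$.

An \emph{$xy$-step} is a pair $(Q,Q')$ of distinct partial orders with $Q'=Q\cup\{x\succ y\}$. Every partial order $Q$ is joined to each of its linear extensions $D$ by a sequence of steps. To see this, add the edge $x\succ y\in D\setminus Q$ whose endpoints are furthest apart in $D$. Any edge which transitivity would then demand has endpoints still further apart, so is already in $Q$.

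\subsection{Properties of Social Choice Functions}

A \emph{social choice function} is a map $f:\mathcal L(A)^n\to A$. It is \emph{unanimous} if it selects $x$ whenever every ballot has top $x$. It is \emph{dictatorial} if there is a voter $d$ with $f(\bL)=\tp(L_d)$ for all $\bL$. It is \emph{anonymous} if it is invariant under permutations of the voters, in which case it is not dictatorial.

A \emph{scoring rule} is given by numbers $s_1\geq\dots\geq s_m$ with $s_1>s_m$, together with a fixed linear \emph{priority order} on $A$. A ballot $B$ gives $\sigma_B(x)=s_p$ points to the alternative $x$ in position $p$. Among the alternatives with the most points, the one of highest priority wins. The rule is \emph{plurality} if $s_2=s_m$, and \emph{veto} if $s_1=s_{m-1}$. Scoring rules are anonymous, and those with $s_1>s_2$ are unanimous.

\subsection{Proxy Votes}

\begin{definition}[Proxy Mechanism]
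A \emph{proxy mechanism} assigns a set $g(\bP,i)\subseteq N$ to each $\bP\in\mathcal P(A)^n$ and $i\in N$, subject to three conditions: $g(\bP,i)=N\setminus\{i\}$ when $P_i=\emptyset$; $g(\bP,i)=\{i\}$ when $P_i$ is linear; and $i\notin g(\bP,i)$ when $P_i$ is not linear.
\end{definition}

In a \emph{proxy vote profile} $(\bP,\bS,\bD)$, each voter $i$ submits a partial order $P_i$, a linear order $S_i$ on $N$, and a default ballot $D_i\supseteq P_i$. She \emph{points at} the $S_i$-highest member of $g(\bP,i)$, or at herself if this set is empty. Following the pointers from $i$ gives her \emph{path}. Her \emph{guru} is the first voter on this path, possibly $i$, who points at herself or lies on a cycle. (By a cycle I always mean one of length at least two.) Voter $i$ \emph{casts} her guru's default ballot. The winner is found by applying $f$ to the profile of cast ballots.

\begin{definition}[PVAM and PVDM]
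Consider proxy vote profiles $(\bP,\bS,\bD)$ and $(\bP',\bS,\bD)$ which differ only in that $(P_i,P_i')$ is an $xy$-step, for one voter $i$. Call them the profiles \emph{before} and \emph{after} the step. The pair $(f,g)$ satisfies
\begin{itemize}
\item \emph{PVAM} if, in every such case, $x$ wins after the step whenever it wins before;
\item \emph{PVDM} if, in every such case, $y$ wins before the step whenever it wins after.
\end{itemize}
\end{definition}

\noindent Note that the default is held fixed, and that I apply the properties only when it extends both $P_i$ and $P_i'$. The possibility results below refer to this definition. Quantifying over further defaults would strengthen the properties, so would preserve all the impossibility results.

\subsection{Examples of Proxy Mechanisms}

Let $\mathcal C\subseteq\mathcal P(A)$ contain every linear order, omit $\emptyset$, and be closed under passing to larger partial orders. Call voter $i$ \emph{decided} if $P_i\in\mathcal C$. There is a mechanism under which decided voters point at themselves and undecided voters may choose any other voter. It satisfies IIP and PM. Three instances will be useful:
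\begin{itemize}
\item under $\TOP$, a voter is decided when her order has a top;
\item under $\BOT$, she is decided when her order has a bottom;
\item under $\TOP_c$, where $c\in A$, she is decided when her order restricted to $A\setminus\{c\}$ has a top.
\end{itemize}

\begin{lemma}\label{lem:top}
Under a mechanism of this kind, an $xy$-step by voter $i$ leaves the cast profile $\bL$ unchanged unless it makes $i$ decided. In that case the cast profile becomes $\bL[C\leftarrow D_i]$, where $C$ is the set of voters whose paths contain $i$. Moreover, $D_i$ then has top $x$ under $\TOP$, and bottom $y$ under $\BOT$. Under $\TOP_c$, we have $x,y\neq c$, and $D_i$ ranks $x$ highest in $A\setminus\{c\}$.
\end{lemma}

\begin{proof}
The only pointer which can change is that of $i$, who starts to point at herself if she becomes decided. She is then the guru of everyone in $C$, and all other paths are unaffected. The remaining claims hold because $x\succ y$ must be the last edge missing from the relevant top or bottom.
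\end{proof}

\section{Properties of Monotonic Proxy Mechanisms}\label{sec:mech}

In this section $n\geq3$, and $g$ is an arbitrary proxy mechanism.

\subsection{Blank Voters}

Call a voter \emph{blank} if she submits the empty order. A blank voter can be made to point at any other voter and can be given any default, without altering the input to $g$.

Fix a voter $i$ and let everyone else be blank. When $i$ submits $Q$, write
\[
G_i(Q)=g(\bP,i)\setminus\{i\}.
\]
Thus $i$ points at herself exactly when $G_i(Q)=\emptyset$. Say that a step $(Q,Q')$ by $i$ \emph{carries} $\bL$ to $\bL'$ if, for some $\bS$ and some $\bD$ with $D_i\supseteq Q'$, the cast profile is $\bL$ before the step and $\bL'$ after it.

\begin{definition}[Stop]
An $xy$-step $(Q,Q')$ is an \emph{$xy$-stop} for $i$ if $G_i(Q)\neq\emptyset$ and $G_i(Q')=\emptyset$.
\end{definition}

\noindent A stop is a point at which the voter ceases to delegate. By the definition of a proxy mechanism, every sequence of steps from $\emptyset$ to a linear order contains one.

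\begin{lemma}\label{lem:stop}
Let $(Q,Q')$ be a stop for $i$, let $j\in G_i(Q)$, and let $D\supseteq Q'$ be a ballot.
\begin{itemize}
\item[(a)] If $L_i=L_j$, the step carries $\bL$ to $\bL[i\leftarrow D]$.
\item[(b)] If $L_i=D$, $\{i,j\}\subseteq K\subseteq N$ and $|N\setminus K|\neq1$, the step carries $\bL$ to $\bL[K\leftarrow D]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S_i$ rank $j$ first, let $D_i=D$, and let $D_k=L_k$ for $k\neq i$.

For (a), arrange $N\setminus\{i\}$ in one cycle. Its members cast their defaults. Voter $i$ casts $L_j$ before the step and $D$ after it.

For (b), arrange $K$ in a cycle in which $i$ points at $j$. Arrange $N\setminus K$, if it is non-empty, in a second cycle. Before the step everyone casts her own default. After it, $i$ is the guru of every member of $K$.
\end{proof}

\subsection{What Addition Monotonicity Requires}

Call $f$ \emph{rich} if, for all $x\in A$ and all $i\neq j$, there is a profile with $L_i=L_j$ at which $x$ wins. Unanimous functions are rich.

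\begin{lemma}\label{lem:rich}
Suppose $f$ is rich and $(f,g)$ satisfies PVAM. Let $i\in N$.
\begin{itemize}
\item[(a)] If $(Q,Q')$ is an $xy$-stop for $i$, then $f(\all E)=x$ for every ballot $E\supseteq Q'$.
\item[(b)] If $f(\all D)=x$ for some ballot $D$ with top $x$, then some step of the form $(x\st X,\,x\st X')$ is a stop for $i$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), take $j\in G_i(Q)$ and a profile $\bL$ with $L_i=L_j$ at which $x$ wins. By Lemma~\ref{lem:stop}, the step carries $\bL$ to $\bL[i\leftarrow E]$, and it also carries the latter profile to $\all E$. Apply PVAM twice.

For (b), pass from $\emptyset$ to $x\st(A\setminus\{x\})$ one edge at a time, and continue by steps to $D$. This sequence contains a $uv$-stop, for some $u,v$. By (a), $u=f(\all D)=x$. All edges out of $x$ are added in the first part of the sequence, so the stop has the required form.
\end{proof}

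The next lemma takes the place of the axioms on $g$. It says that, on the orders $x\st X$, a voter surrounded by blank voters must be treated as she is under $\TOP$.

\begin{lemma}\label{lem:star}
Suppose $f$ is unanimous and $(f,g)$ satisfies PVAM. Then, for all $i\in N$ and $x\in A$,
\[
G_i(x\st X)=
\begin{cases}
\emptyset&\text{if }X=A\setminus\{x\},\\
N\setminus\{i\}&\text{if }X\subsetneq A\setminus\{x\}.
\end{cases}
\]
\end{lemma}

\begin{proof}
If $X'\subsetneq A\setminus\{x\}$, then $x\st X'$ has a linear extension whose top is not $x$. By unanimity and Lemma~\ref{lem:rich}(a), a step $(x\st X,\,x\st X')$ with such an $X'$ is not a stop. Lemma~\ref{lem:rich}(b) therefore gives the first case.

The second case holds for $X=\emptyset$. If it fails anywhere, there is a step $(x\st X,\,x\st X')$ with $X'\subsetneq A\setminus\{x\}$ and
\[
G_i(x\st X)=N\setminus\{i\}\neq G_i(x\st X').
\]
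This step is not a stop, so we can choose $k\in G_i(x\st X')$, as well as $j\neq i$ outside that set. Let $S_i$ rank $j$ first and $k$ second. Then $i$ points at $j$ before the step and at $k$ after it. Let all voters outside $\{i,j,k\}$ point at $k$, so that they cast whatever $k$ casts.

Choose linear extensions $D$ and $E$ of $x\st X'$ with $\tp(D)=x\neq\tp(E)$. Consider the following three arrangements, where triples list the ballots of $i,j,k$ in that order.
\[
\begin{array}{ccccc}
j\text{ points at}&k\text{ points at}&\text{defaults}&\text{cast before}&\text{cast after}\\ \hline
i&j&(D,D,E)&(D,D,D)&(D,D,E)\\
k&j&(D,D,E)&(D,D,E)&(E,D,E)\\
k&i&(E,D,E)&(E,D,E)&(E,E,E)
\end{array}
\]
Since $x$ wins at $\all D$, three applications of PVAM show that $x$ wins at $\all E$. This contradicts unanimity.
\end{proof}

\section{Proxy Vote Monotonicity: A Dictatorship Result}\label{sec:main}

\subsection{Characterising Dictatorships}

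\begin{theorem}\label{thm:main}
Let $m\geq3$ and $n\geq4$, and let $f$ be unanimous. There is a proxy mechanism $g$ such that $(f,g)$ satisfies PVAM and PVDM if and only if $f$ is dictatorial.
\end{theorem}

The proof rests on the following lemma, whose conclusions concern $f$ alone. Part (a) is recorded for use in Section~\ref{sec:scoring}.

\begin{lemma}\label{lem:moves}
Let $n\geq3$. Suppose $f$ is unanimous, $(f,g)$ satisfies PVAM, and $f(\bL)=w$.
\begin{itemize}
\item[(a)] If $K$ contains two voters with the same ballot in $\bL$, $|N\setminus K|\neq1$, and $D$ is a ballot with top $w$, then $f(\bL[K\leftarrow D])=w$.
\end{itemize}
Suppose that $(f,g)$ also satisfies PVDM.
\begin{itemize}
\item[(b)] If $\tp(L_i)\neq w$, then $f(\bL[i\leftarrow L_j])=w$ for every $j\neq i$.
\item[(c)] Some ballot in $\bL$ has top $w$.
\item[(d)] If $n\geq4$, $i\neq j$, and neither $L_i$ nor $L_j$ has top $w$, then $f(\bL[j\leftarrow E])=w$ for every ballot $E$.
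\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:star}, for all distinct $x,y$ the step
\begin{equation}\label{eq:stop}
\bigl(x\st(A\setminus\{x,y\}),\ x\st(A\setminus\{x\})\bigr)
\end{equation}
is an $xy$-stop for every voter $i$. Lemma~\ref{lem:stop} applies to it with any $j\neq i$ and any ballot with top $x$.

(a) Take distinct $i,j\in K$ with $L_i=L_j$, and use \eqref{eq:stop} with $x=w$. It carries $\bL$ to $\bL[i\leftarrow D]$, and it carries that profile to $\bL[K\leftarrow D]$. Apply PVAM twice.

(b) Use \eqref{eq:stop} with $x=\tp(L_i)$ and $y=w$. By Lemma~\ref{lem:stop}(a), it carries $\bL[i\leftarrow L_j]$ to $\bL$. Apply PVDM.

(c) Suppose not, and fix a voter $j$. By (b), the other voters can copy $L_j$ one after another while $w$ continues to win. So $w$ wins at $\all{L_j}$, contrary to unanimity.

(d) By (b), $w$ wins at $\bL[j\leftarrow L_i]$. Use \eqref{eq:stop} for voter $i$, with $x=\tp(L_i)$ and $y=w$. Since $n\geq4$, Lemma~\ref{lem:stop}(b) applies with $K=\{i,j\}$. So the step carries $\bL[j\leftarrow E]$ to $\bL[j\leftarrow L_i]$. Apply PVDM.
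\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $d$ is a dictator, and take $g=\TOP$. By Lemma~\ref{lem:top}, an $xy$-step either leaves the ballot cast by $d$ unchanged or gives it top $x$. So either the winner is unchanged or $x$ wins after the step. Both properties follow.

Conversely, suppose $(f,g)$ satisfies both properties. Say that a coalition $T\subseteq N$ \emph{forces} $y$ if its members have ballots with which $y$ wins whatever the other voters cast. Disjoint coalitions cannot force different alternatives. By unanimity, the empty coalition forces nothing.

\medskip
\noindent\textbf{Claim 1:} Let $f(\bL)=y$ and $T=\{k\in N\mid\tp(L_k)=y\}$. If $|N\setminus T|\geq2$, then $T$ forces $y$ with its ballots in $\bL$.

Let $\bL'$ agree with $\bL$ on $T$. If every ballot in $\bL'$ has top $y$, then $y$ wins by unanimity. Otherwise choose $i$ with $\tp(L_i')\neq y$, so that $i\notin T$. There is a second voter outside $T$, so Lemma~\ref{lem:moves}(d) allows us to replace $L_i$ by $L_i'$ without changing the winner. Voter $i$ still does not rank $y$ first. The same lemma therefore allows us to replace $L_j$ by $L_j'$ for each remaining $j\notin T$ in turn. Hence $f(\bL')=y$.

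\medskip
Claim 1 and Lemma~\ref{lem:moves}(c) have two consequences.
\begin{itemize}
\item[(i)] For any distinct $a,b$, some coalition of at most $n-2$ voters forces $a$ or forces $b$. To see this, let two voters rank $a$ first and let the other $n-2\geq2$ rank $b$ first.
\item[(ii)] Suppose $N$ is divided into three non-empty groups, each casting a common ballot, and the three ballots have different tops. Then one of the groups forces its top with that ballot.
\end{itemize}

\noindent\textbf{Claim 2:} Some single voter forces some alternative.

Let $T$ be a smallest coalition which forces an alternative, say $y$. By (i), $T\neq N$. Suppose $|T|\geq2$, and split $T$ into two non-empty groups. Apply (ii) to these groups and $N\setminus T$, giving $N\setminus T$ a top other than $y$. Neither part of $T$ forces its top, by minimality. Nor does $N\setminus T$, since it is disjoint from $T$. This contradiction shows that $|T|=1$.

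\medskip
\noindent\textbf{Claim 3:} If $\{d\}$ forces $y$, then $f(\bL)=\tp(L_d)$ whenever $\tp(L_d)\neq y$.

Let $D$ be a ballot with top $z\neq y$, and choose $w\notin\{y,z\}$. By (i), some coalition $T\neq N$ forces $z$ or $w$. It must contain $d$. Choose $e\notin T$, and apply (ii) to a profile in which $d$ casts $D$, $e$ ranks $y$ first, and everyone else casts a common ballot with top $w$. The coalition $\{e\}$ does not force $y$, because it is disjoint from $T$. The coalition $N\setminus\{d,e\}$ does not force $w$, because it is disjoint from $\{d\}$. So $\{d\}$ forces $z$ with the ballot $D$, as claimed.

\medskip
Take $d$ and $y$ from Claim 2. Claim 3 covers all ballots of $d$ whose top is not $y$, and shows that $\{d\}$ forces some $z\neq y$. Applying Claim 3 with $z$ in place of $y$ covers the remaining ballots. So $d$ is a dictator.
\end{proof}

\subsection{The Assumptions Are Needed}

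Fix a priority order on $A$. The \emph{priority rule} selects the alternative of highest priority among those which some voter ranks first. It is unanimous and anonymous.

\begin{proposition}\label{prop:sharp}
Let $m\geq3$.
\begin{itemize}
\item[(a)] For every $n\geq2$, some surjective, anonymous $f$ satisfies PVAM and PVDM with some mechanism.
\item[(b)] For every $n\geq2$, the priority rule with $\TOP$ satisfies PVAM, and satisfies PVDM on profiles without cycles.
\item[(c)] For $n\in\{2,3\}$, the priority rule satisfies PVAM and PVDM with some mechanism.
\end{itemize}
\end{proposition}

\begin{proof}
Throughout, consider an $xy$-step by voter $i$, leading from $\bP$ to $\bP'$.

(a) Fix $c\in A$. Let $a\neq c$ win if every ballot ranks $a$ highest in $A\setminus\{c\}$, and let $c$ win if there is no such $a$. This rule is surjective and anonymous. Pair it with $\TOP_c$. By Lemma~\ref{lem:top}, we need only consider the case in which $x,y\neq c$ and a non-empty set of voters changes to a ballot ranking $x$ highest in $A\setminus\{c\}$. If $x$ won before, it still wins. Also, $y$ cannot win after the step.

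(b) By Lemma~\ref{lem:top}, we may assume that $i$ becomes decided, so that the voters in $C$ change to a ballot with top $x$. No top other than $x$ is introduced, so PVAM holds.

Suppose $y$ wins after the step. Then some voter outside $C$ casts a ballot with top $y$. If $i$ was not on a cycle before the step, all members of $C$ shared a guru outside $C$. The tops cast before the step then include $y$ and are among those cast after it, so $y$ won before. Thus PVDM can fail only in the following situation:
\begin{itemize}
\item[$(*)$] $i$ lies on a cycle before the step, $i$ becomes decided with top $x$, and a voter outside $C$ casts a ballot with top $y$, which wins after the step.
\end{itemize}

(c) If $n=2$, any cycle through $i$ gives $C=N$. So $(*)$ is impossible, and $\TOP$ suffices.

Let $n=3$, and continue to call a voter decided if her order has a top. Call a preference profile \emph{blocked} if exactly one voter $k$ is decided, say with top $t$, and another voter's order contains a \emph{blocking edge}. This is an edge $u\succ v$ such that $v\neq t$ and $u$ does not have strictly higher priority than $t$.

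Let $g$ agree with $\TOP$, except that at a blocked profile each non-blank voter other than $k$ has $k$ as her only permitted proxy. At a blocked profile at least one of the other two voters points at $k$, and the remaining one delegates. So $k$ is everybody's guru and $t$ wins. There are three cases.

\smallskip
\noindent\textbf{Case 1:} Neither $\bP$ nor $\bP'$ is blocked. It suffices to exclude $(*)$. In that situation $i$ shares a cycle with a second voter, and the third voter $k$ is outside $C$. So $k$ points at herself. She is the only decided voter in $\bP$, and her top is $y$. Since $y$ wins after the step, $x$ has lower priority than $y$. But $P_i$ contains $x\succ v$ for every $v\notin\{x,y\}$, and such an edge is blocking. This is a contradiction.

\smallskip
\noindent\textbf{Case 2:} $\bP$ is blocked, with $k$ and $t$ as above. If $\bP'$ is blocked too, then $t$ wins both times. Otherwise $i\neq k$ has become decided, and the tops cast after the step are $x$ and $t$. If $x$ wins before, then $x=t$, so $x$ wins after. If $y$ wins after, then $y=t$, so $y$ wins before.

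\smallskip
\noindent\textbf{Case 3:} Only $\bP'$ is blocked, with $k$ and $t$ as above, so that $t$ wins after the step. If $k$ is undecided in $\bP$, then $i=k$ and $t=x$, and both properties hold. Otherwise $x\succ y$ must itself be a blocking edge. Then $y\neq t$, so PVDM holds. A ballot with top $t$ is cast before the step, and $x$ does not have higher priority than $t$. So $x$ can win before only if $x=t$, and PVAM holds.
\end{proof}

\section{Scoring Rules}\label{sec:scoring}

A scoring rule with $s_1=s_2$ is not unanimous, so it falls outside Theorem~\ref{thm:main}. This section covers these rules as well, and then gives two refinements.

\subsection{Small Electorates}

\begin{lemma}\label{lem:strict}
Let $n\geq m\geq3$. If $f$ is a scoring rule and $(f,g)$ satisfies PVAM, then $s_1>s_2$.
\end{lemma}

\begin{proof}
First, $f$ is rich. Given $x$ and $i\neq j$, let the $n-1$ voters other than $i$ rank $x$ first, with each of the other $m-1$ alternatives ranked last at least once. Let $i$ copy $j$. Then $x$ has strictly the most points.

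Suppose $s_1=s_2$. Let $a$ and $b$ have the highest and second highest priority. If $D$ ranks $b$ first and $a$ last, then $f(\all D)=b$. By the two parts of Lemma~\ref{lem:rich}, $f(\all E)=b$ for every ballot $E$ with top $b$. But if $E$ ranks $b$ first and $a$ second, then $a$ wins at $\all E$.
\end{proof}

\begin{theorem}\label{thm:scoring}
Let $m,n\geq3$, and let $f$ be a scoring rule. If $n\geq m$ or $s_1>s_2$, there is no proxy mechanism $g$ such that $(f,g)$ satisfies PVAM and PVDM.
\end{theorem}

\begin{proof}
Suppose there is. By hypothesis or by Lemma~\ref{lem:strict}, $s_1>s_2$. So $f$ is unanimous and anonymous, and for $n\geq4$ this contradicts Theorem~\ref{thm:main}.

For $n=3$, take ballots beginning $a\succ b\succ c$, $\;b\succ c\succ a$ and $c\succ a\succ b$. By Lemma~\ref{lem:moves}(c), the winner is $a$, $b$ or $c$. The three cases are symmetric, so suppose it is $a$. By Lemma~\ref{lem:moves}(b), $a$ still wins when the third voter copies the second. But $b$ then has $2s_1+s_2$ points, and $a$ has only $s_1+2s_3$.
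\end{proof}

\noindent For $n=2$ the priority rule is plurality, so Proposition~\ref{prop:sharp}(c) shows that three voters are needed.

\subsection{One Property at a Time}

\begin{theorem}\label{thm:single}
Let $m\geq3$, and let $f$ be a scoring rule.
\begin{itemize}
\item[(a)] For $n\geq\max\{4,m\}$, the pair $(f,g)$ satisfies PVAM for some $g$ if and only if $f$ is plurality.
\item[(b)] For $n\geq8m-10$, the pair $(f,g)$ satisfies PVDM for some $g$ if and only if $f$ is veto.
\end{itemize}
\end{theorem}

Part (b) requires profiles at which a given alternative only just wins. The next lemma supplies them. For fixed distinct $y,z\in A$, write $\mu(B)=\sigma_B(y)-\sigma_B(z)$, and let $\bar B$ be the ballot $B$ with $y$ and $z$ exchanged. Thus $\mu(\bar B)=-\mu(B)$.

\begin{lemma}\label{lem:narrow}
Fix a score vector and a priority order. Let $r\in\{1,2\}$ and $q\geq4rm-6r+2$. Let $D,E$ be ballots with $\mu(D)>\mu(E)$, and let $B$ be a ballot beginning $y\succ z$. There is a profile of $q$ ballots such that:
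\begin{itemize}
\item $r$ designated voters cast $D$, and both $B$ and $\bar B$ occur among the other ballots;
\item $y$ wins, but ceases to win if one designated voter changes to $E$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Case 1:} $s_2>s_m$. Put $\delta=\mu(D)-\mu(E)$. Begin with $2r$ ballots: $r$ copies of $D$, $r-1$ copies of $\bar D$, and one more, which is $\bar D$ if $y$ has priority over $z$ and $\bar E$ otherwise. If $q$ is odd, choose a third alternative $w$ and add three ballots beginning $y\succ z\succ w$, $\;z\succ w\succ y$ and $w\succ y\succ z$.

The remaining voters form at least $2r(m-2)$ pairs. Give each pair ballots $B'$ and $\bar B'$, for some $B'$ beginning $y\succ z$. Do this so that $B'=B$ for one pair, and so that each $v\notin\{y,z\}$ is last for at least $2r$ pairs.

Fix $v\notin\{y,z\}$. On the first $2r$ ballots, $y$ trails $v$ by at most $2r(s_1-s_m)$ points. It does not trail $v$ on the triple or on any pair. On each pair ranking $v$ last, it gains $s_1+s_2-2s_m>s_1-s_m$. So $y$ has strictly more points than $v$.

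The lead of $y$ over $z$ is $0$ if $y$ has priority over $z$, and $\delta$ otherwise. So $y$ wins. Changing one $D$ to $E$ lowers this lead by $\delta$, after which $z$ defeats $y$.

\smallskip
\noindent\textbf{Case 2:} $s_2=s_m$. We may take the scores to be $(1,0,\dots,0)$. Let the $q-r$ other voters cast $B$ or $\bar B$ so that the lead of $y$ over $z$ is $0$ if $y$ has priority over $z$, and $1$ otherwise. If parity requires it, let one of them rank a third alternative first instead. There are enough voters for this, since $q\geq6r+2$.

The alternatives other than $y$ and $z$ have at most $r+1$ points in total, while $y$ has at least $(q-r-1)/2>r+1$. So $y$ wins. Both $y$ and $z$ have more than $r$ points, so both $B$ and $\bar B$ are used. Changing one $D$ to $E$ lowers the lead by at least one, after which $z$ defeats $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
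(a) Pair plurality with $\TOP$. By Lemma~\ref{lem:top}, an $xy$-step does not lower the score of $x$ or raise any other score. So PVAM holds.

Conversely, suppose $(f,g)$ satisfies PVAM and $s_2>s_m$. By Lemma~\ref{lem:strict}, $s_1>s_2$, so $f$ is unanimous. Write $n=2h+\varepsilon$, with $h\geq2$ and $\varepsilon\in\{0,1\}$. Choose distinct $x,z,w$ such that $z$ has priority over $x$. Let a set $K$ of $h$ voters cast a common ballot with $x$ first and $z$ last. Let $h$ further ballots begin $z\succ x$, and let $\varepsilon$ ballots begin $w\succ z\succ x$. The lead of $x$ over $z$ is
\[
h(s_2-s_m)-\varepsilon(s_2-s_3)>0.
\]
Its lead over any other alternative is at least
\[
h(s_1+s_2)+\varepsilon s_3-h(s_2+s_3)-\varepsilon s_1=(h-\varepsilon)(s_1-s_3)>0.
\]
So $x$ wins. By Lemma~\ref{lem:moves}(a), it still wins when $K$ changes to a ballot beginning $x\succ z$. But $z$ then has at least as many points as $x$, and higher priority. This is a contradiction.

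(b) Pair veto with $\BOT$. By Lemma~\ref{lem:top}, undoing an $xy$-step does not lower the score of $y$ or raise any other score. So PVDM holds.

Conversely, suppose $s_{m-1}<s_1$, and let $g$ be any mechanism. Take a voter $i$ and any stop $(Q,Q')$ for her, say an $xy$-stop. Take $j\in G_i(Q)$ and a ballot $D\supseteq Q'$. Choose $z\neq y$ in one of the last two positions of $D$, and let $E$ rank $z$ first and $y$ last. Then
\[
\mu(D)\geq s_m-s_{m-1}>s_m-s_1=\mu(E).
\]
Lemma~\ref{lem:narrow}, with $r=2$ and $q=n$, gives a profile $\bL$ with $L_i=L_j=D$ such that $y$ wins at $\bL$ but not at $\bL[j\leftarrow E]$. By Lemma~\ref{lem:stop}(b) with $K=\{i,j\}$, the stop carries $\bL[j\leftarrow E]$ to $\bL$. So PVDM fails.
\end{proof}

\subsection{An Impossibility Result without Cycles}

By Proposition~\ref{prop:sharp}(b), cycles are essential to Theorem~\ref{thm:main}. For scoring rules they can be avoided, at the cost of a larger electorate.

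\begin{theorem}\label{thm:acyclic}
Let $m\geq3$ and $n\geq m!+4m-4$. For every scoring rule $f$ and every proxy mechanism $g$, there is a violation of PVAM or PVDM in which neither profile contains a cycle.
\end{theorem}

\begin{proof}
Suppose there is no such violation. Fix a voter $i$. Let $m!$ other voters, the \emph{sources}, submit the $m!$ linear orders, one each. Let all remaining voters be blank and point at sources. No cycle can form, and the blank voters can be made to cast any ballots we like. The sources contribute equally to every score. So the winner is determined by the other $q=n-m!\geq4m-4$ ballots, to which Lemma~\ref{lem:narrow} applies with $r=1$ and with $i$ as the designated voter.

Write $H(Q)=g(\bP,i)\setminus\{i\}$ when $i$ submits $Q$ in this setting. Any sequence of steps from $\emptyset$ to a linear order contains a step $(Q,Q')$, say an $xy$-step, with
\[
H(Q)=N\setminus\{i\}\neq H(Q').
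\]
This step affects no cast ballot except that of $i$. Fix a default $D_i\supseteq Q'$. There are three cases.

\smallskip
\noindent\textbf{Case 1:} $H(Q')$ contains every source. Then it omits a blank voter $j$. Choose $z\neq x$, a ballot $B$ beginning $x\succ z$, and a ballot $F$ with $z$ first and $x$ last. Apply Lemma~\ref{lem:narrow}, with $x$ in the role of $y$, to the change from $B$ to $F$. Assign the further copy of $B$ to $j$. If $S_i$ ranks $j$ first and the source of $F$ second, the step changes the ballot of $i$ from $B$ to $F$. This violates PVAM.

\smallskip
\noindent\textbf{Case 2:} $H(Q')$ is non-empty but contains no source. Then it contains a blank voter $k$. Take $z$ and $B$ as in Case 1, let $\bar B$ be $B$ with $x$ and $z$ exchanged, and let $E$ rank $x$ first and $z$ last. Apply Lemma~\ref{lem:narrow} in the same way to the change from $E$ to $\bar B$. Assign the further copy of $\bar B$ to $k$. If $S_i$ ranks the source of $E$ first and $k$ second, the step violates PVAM.

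\smallskip
\noindent\textbf{Case 3:} $H(Q')$ is empty, or contains some but not all sources. Let $O$ be the set of ballots of sources outside $H(Q')$. Let $I$ be $\{D_i\}$ if $H(Q')$ is empty, and the set of ballots of sources in $H(Q')$ otherwise. Both sets are non-empty, and $O\cup I=\mathcal L(A)$. For any $E\in O$ and $F\in I$, a suitable $S_i$ makes the step change the ballot of $i$ from $E$ to $F$.

Put $\Delta=\sigma_F-\sigma_E$. If $\Delta(z)>\Delta(x)$ for some $z$, Lemma~\ref{lem:narrow} gives a profile at which $x$ wins when $i$ casts $E$ but not when she casts $F$. This violates PVAM. If $\Delta(z)<\Delta(y)$ for some $z$, it gives a profile at which $y$ wins when $i$ casts $F$ but not when she casts $E$. This violates PVDM. So $\Delta$ is largest at $x$ and smallest at $y$. Its values sum to zero, and hence
\begin{equation}\label{eq:agree}
\text{if $E\in O$, $F\in I$, and $\sigma_E,\sigma_F$ agree at $x$ or at $y$, then $\sigma_E=\sigma_F$.}
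\end{equation}

Form a graph on the set $\{\sigma_B\mid B\in\mathcal L(A)\}$ by joining two distinct functions when they agree at $x$ or at $y$. It has at least two vertices, since $s_1>s_m$. It is also connected. Indeed, for $m\geq3$ the transpositions other than $(x\;y)$ generate all permutations of $A$, and each of them fixes $x$ or $y$.

By \eqref{eq:agree}, no neighbour of a vertex arising from $O$ arises from $I$. Every such neighbour therefore arises from $O$, and by connectedness so does every vertex. As every vertex has a neighbour, no vertex arises from $I$. This contradicts $I\neq\emptyset$.
\end{proof}

\section{Conclusion}

The failure of monotonicity which Harding identified is not caused by her axioms on proxy selection, and it is not peculiar to scoring rules. With at least three alternatives and four voters, and with cycles resolved by default votes, it affects every unanimous rule other than a dictatorship, under every proxy mechanism.

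The examples indicate what a designer of a liquid democratic system can still do. She can settle for one of the two properties, using plurality for additions or veto for deletions. She can give up unanimity and reserve one alternative as a fallback. Or she can disregard profiles with cycles, which rescues the priority rule, although it rescues no scoring rule in a large electorate.

Some questions remain open. I have not classified the non-unanimous rules which admit both properties, or the unanimous rules which admit them under other treatments of cycles. Nor do I claim that the bounds on $n$ in Theorems~\ref{thm:single} and~\ref{thm:acyclic} are optimal.

\end{document}
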